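\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}
\usepackage[margin=3cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\renewcommand{\labelenumi}{(\roman{enumi})}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\arccot}{arccot}
\DeclareMathOperator{\var}{Var}
\newcommand{\D}{\mathcal{D}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cJ}{\mathcal{J}}

\begin{document}

\title{\Large\bf The Number of Likelihood Maxima in the\\
  Behrens-Fisher Problem with Many Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\normalsize
  Normal samples with a common mean and unknown, unequal variances can have
  a multimodal likelihood function.  For two large samples this is known to
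  be rare when the means really are equal.  We let the number $k$ of
  samples, their sizes and their variances vary freely.  If every sample has
  two observations, then the number of local maxima is asymptotically normal
  with mean and variance $(\log k)/\pi$, whatever the population variances
  are.  If every sample has at least three observations, then the
  probability of multimodality tends to zero if and only if the largest
  leverage does.  For arbitrary sample sizes we prove a Poisson limit
  theorem and give a necessary and sufficient condition for asymptotic
  unimodality.
\end{abstract}

\section{Introduction}

In the Behrens-Fisher problem for $k$ populations one observes $k$
independent normal samples, each with its own unknown variance, and considers
the hypothesis
\[
H_0:\mu_1=\dots=\mu_k
\]
about their means.  Fitting $H_0$ by maximum likelihood leads to an equation
of degree $2k-1$ \citep{buot}, and the number $M$ of local maxima of the
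likelihood function can be as large as $k$.  For $k=2$, \citet{sugiura}
found by simulation that $M>1$ is rare under $H_0$.  \citet{drton} used the
discriminant of the cubic to prove that its probability vanishes as the two
samples grow, and asked for extensions to other models.  \citet{eaton} give
a geometric rate for two samples of equal size, and \citet{buot} treat two
multivariate samples.

The same model is one of the examples of \citet{neyman}, in which the samples
stay small and their number grows.  Multiple roots are a recognized
difficulty in this setting \citep{small}, but we know of no result on how
many there are when $H_0$ is true.  We show that the answer is governed by
the samples of size two, which we call \emph{pairs}.  If all samples are
pairs, then
\[
E(M)=\frac{1}{\pi}\log k+O\big((\log\log k)^2\big)
\]
uniformly in the $k$ variances, and $M$ obeys a central limit theorem
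(Theorem~\ref{thm:pairs}).  The correctly specified likelihood is thus
multimodal with probability tending to one.  For general sample sizes two
quantities matter: the largest share $h$ that a single observation has in
the Fisher information, and an explicit integral $\Lambda$ that vanishes in
the absence of pairs.  If $h\to0$ and $\Lambda\to\lambda$, then $M-1$ is
asymptotically Poisson with mean $\lambda$ (Theorem~\ref{thm:poisson}).  The
likelihood is asymptotically unimodal if and only if both $h$ and $\Lambda$
tend to zero (Corollary~\ref{cor:iff}).  These results rest on finite-sample
bounds.  The main ones match the additional maxima with pairs that have a
large t-statistic (Proposition~\ref{prop:outer}) and show that few maxima are
left unmatched (Proposition~\ref{prop:mean}).

The closest earlier result is that of \citet{reeds}, who proved that the
number of false maxima of the Cauchy location likelihood is asymptotically
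Poisson with mean $1/\pi$.  There, as here, a false maximum appears when one
term of the score outweighs the sum of all others.  His maxima come from
remote outliers, whereas ours come from nearly tied observations and can
accumulate at the true mean.  The same competition underlies the pairing of
zeros and complex critical points of random polynomials
\citep{hanin,kabluchko}, and we borrow that point of view.

Since $\log k$ grows slowly and our constants are not explicit, the results
are not meant as numerical approximations for moderate $k$.  They do show
that in a study with many duplicate measurements, multimodality is not in
itself evidence against $H_0$.  The corresponding question for $p$-variate
samples of size $p+1$ is left open.

\section{The likelihood equations}

We first express the likelihood equations in terms of $k$ random points in
the complex plane, and then study the mean and the fluctuations of the score.

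\subsection{An equation in one unknown}

Let $X_{j1},\dots,X_{jn_j}\sim N(\mu,\sigma_j^2)$, $j=1,\dots,k$, be
independent, with $k\ge2$ and all $n_j\ge2$.  We refer to $k$, the $n_j$ and
the $\sigma_j$ as the \emph{design}, and put $n=\sum_jn_j$ and
$\cP=\{j:n_j=2\}$.  Without loss of generality the true mean is $\mu=0$.  The
letters $C$ and $c$ denote positive absolute constants that may change from
line to line.  A subscript $\cJ\subseteq\{1,\dots,k\}$ on a sum over the
samples restricts that sum to $j\in\cJ$.

Let $\bar X_j$ be the mean of sample $j$, let $\hat\sigma_j^2$ be its
empirical variance with divisor $n_j$, and set $z_j=\bar X_j+i\hat\sigma_j$.
For a candidate value $x$ of the common mean, the likelihood equation for the
$j$th variance has the unique solution $|x-z_j|^2$, which is a maximizer.  So
$M$ is the number of local maxima of the profile log-likelihood
\[
\ell(x)=-\sum_jn_j\log|x-z_j|,\qquad x\in\mathbb{R}.
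\]
Write $S=-\ell'$, $g_j=x/(x-z_j)$ and $G_j=n_j\re g_j$.  Then
\begin{equation}\label{eq:GQ}
G(x):=xS(x)=\sum_jG_j,\qquad Q(x):=x^2S'(x)=-\sum_jn_j\re (g_j^2).
\end{equation}
The numerator of $S$ has degree $2k-1$.  Its discriminant is not identically
zero, because distinct means and very small empirical variances give $2k-1$
distinct real roots.  Hence the likelihood equations almost surely have
$2M-1$ real solutions.  As $\ell(-x)$ and $\ell(x)$ have the same law as
processes, we mostly take $x>0$.  We use the notation $\D=x\,d/dx$ and
\[
t_j=\frac{x}{\sigma_j},\quad \alpha_j=\frac{t_j^2}{1+t_j^2},\quad
\tau_j=\frac{t_j}{1+t_j^2},\quad N=\sum_jn_j\alpha_j,\quad
V=\sum_jn_j\tau_j^2 ,
\]
so that $\D N=2V$ and $V\le N$.

The point $\zeta_j=z_j/\sigma_j$ has independent modulus and argument, with
$n_j|\zeta_j|^2\sim\chi^2_{n_j}$ and
$\sin^2(\arg\zeta_j)\sim\mathrm{Beta}(\frac{n_j-1}{2},\frac12)$.  These laws
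are stochastically at least as large as $\chi^2_2$ and
$\mathrm{Beta}(\frac{n_j-1}{2},1)$, respectively.  Therefore
\begin{equation}\label{eq:small}
P(|z_j|\le x)\le n_j\alpha_j,\qquad P(\arg z_j<\eta)\le\eta^{n_j-1}.
\end{equation}
For a pair, $\zeta_j$ has density $(2/\pi)e^{-|\zeta|^2}$ on the upper
half-plane, and the t-statistic $T_j=\bar X_j/\hat\sigma_j$ is standard
Cauchy and independent of $|z_j|$.

\subsection{The mean score}

Let $\nu_j(x)=E\,G_j(x)$ and $\nu=\sum_j\nu_j$.

\begin{lemma}\label{lem:mean}
  If $Z$ is Poisson with mean $n_jt_j^2/2$, then
  $\nu_j=n_j^2t_j^2\,E[(n_j+2Z)^{-1}]$.  For a pair this equals
  $2(1-e^{-t_j^2})=2P(|z_j|\le x)$.  Each $\nu_j$ increases strictly from $0$
  to $n_j$ and satisfies
  \[
  n_j\alpha_j\le\nu_j\le n_j\min(1,t_j^2),\qquad \D\nu_j\le2\nu_j .
  \]
  In particular $V\le N\le\nu$, and $\nu(x)/x^2$ is nonincreasing.
\end{lemma}
\begin{proof}
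  Put $\varphi(0)=0$ and $\varphi(m)=2m/(n_j-2+2m)$ for $m\ge1$.  We claim
  that $E\re g_j=E\varphi(Z)$.  The vector $\xi$ with entries
  $(x-X_{jl})/\sigma_j$ is $N(\theta,I)$ with $|\theta|^2=n_jt_j^2$, and
  $\re g_j=\theta\cdot\xi/|\xi|^2$.  For $n_j\ge3$ the claim is thus the
  formula for $E(\theta\cdot\xi/|\xi|^2)$ of \citet{james}.  For a pair it
  holds because the average of $x/(x-z)$ over the circle $|z|=r$ is $1$ if
  $r<x$ and $0$ if $r>x$.  The identity $E[Zf(Z)]=E(Z)\,Ef(Z+1)$ now gives
  the stated formula.  The lower bound is Jensen's inequality, and the upper
  bound follows from $\varphi\le1$ and $Z\ge0$.  Finally, $\varphi$ is a
  nonconstant, nondecreasing and concave sequence, so $\nu_j$ is a strictly
  increasing concave function of $x^2$ that vanishes at zero.
\end{proof}

\begin{definition}
  A pair $j$ is \emph{marked} if $|T_j|>\nu(|z_j|)$.  Let $B$ be the number
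  of marked pairs, and let
  \[
  \Lambda=E(B)=\frac1\pi\int_0^\infty\arccot\nu(x)\,d\nu_{\cP}(x),\qquad
  h=\frac{\max_j\sigma_j^{-2}}{\sum_jn_j\sigma_j^{-2}} .
  \]
\end{definition}

The variable $B$ is a sum of independent indicators.  The number $h$ is the
largest leverage in weighted least squares with known variances, and $h\to0$
is the condition of \citet{huber}.  To motivate the marking, replace all
terms of $G$ except that of pair $j$ by a constant $\nu$.  The equation
$\nu+2\re g_j=0$ has two real roots exactly when $T_j^2>\nu(\nu+2)$.  This
threshold is the asymptote of the discriminant curve of \citet{drton} for the
sample size ratio $2/\nu$.

If all samples are pairs, then $\nu_\cP=\nu$ and the variances drop out:
\begin{equation}\label{eq:Lambda-pairs}
\Lambda=\frac1\pi\int_0^{2k}\arccot u\,du=\frac1\pi\log k+O(1).
\end{equation}

\subsection{Fluctuations}

Let $g_j^0=x/(x-i\sigma_j)=\alpha_j+i\tau_j$ and $\Delta_j=n_j(g_j-g_j^0)$.
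Direct calculation gives
\begin{equation}\label{eq:Delta}
G=N+\sum_j\re\Delta_j,\qquad \D\Delta_j=(1-g_j-g_j^0)\Delta_j,\qquad
\Delta_j=n_j\tau_j(\omega_j-i),
\end{equation}
where $\omega_j=(1+t_j\zeta_j)/(t_j-\zeta_j)$.

\begin{lemma}\label{lem:one}
  The following bounds hold for all $x>0$.
  \begin{enumerate}
  \item If $n_j=2$, then $P(|\omega_j-i|>y)\le C/y^2$ for $y>0$, and the
    density $q$ of $\re\omega_j$ satisfies
    $q(y)+|q'(y)|+|q''(y)|\le C(1+|y|)^{-3}$.
  \item If $n_j\ge3$, then $E|\zeta_j|^{-11/4}\le C$,
    $E|\omega_j-i|^2\le C/n_j$ and
    $E|1+\zeta_j^{-2}|^{5/4}\le Cn_j^{-5/8}$.
  \end{enumerate}
\end{lemma}
\begin{proof}
  (i) The map $\zeta_j\mapsto\omega_j$ is a rotation $R$ of the Riemann
  sphere that preserves the upper half-plane.  On this half-plane $\omega_j$
  thus has density $f(R^{-1}\omega)(1+|\omega|^2)^{-2}$, where
  $f(\zeta)=(2/\pi)(1+|\zeta|^2)^2e^{-|\zeta|^2}$ is smooth on the sphere.
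  The density and its partial derivatives up to order two are therefore
  bounded by $C(1+|\omega|)^{-4}$, uniformly in $R$.  Integration gives the
  claims.

  (ii) The moment $E(\chi^2_m/m)^{-11/8}$ is bounded over $m\ge3$.  Since
  $n_j|t_j-\zeta_j|^2$ is noncentral $\chi^2_{n_j}$, we get
  $E|t_j-\zeta_j|^{-11/4}\le E|\zeta_j|^{-11/4}\le C$.  Each moment of
  $\sqrt{n_j}\,|\zeta_j-i|$ is bounded in $n_j$.  Now apply H\"older's
  inequality to
  \[
  |\omega_j-i|=\frac{|\zeta_j-i|\,|t_j-i|}{|t_j-\zeta_j|}
  \le|\zeta_j-i|+\frac{|\zeta_j-i|^2}{|t_j-\zeta_j|}
  \]
  and to $|1+\zeta_j^{-2}|=|\zeta_j-i|\,|\zeta_j+i|/|\zeta_j|^2$.
\end{proof}

The contribution of a pair just fails to have finite variance; compare
\citet{kabluchko}.  For this reason the fluctuations of $G$ are measured by
\[
W(x)=V(x)+\sum_{j\in\cP}\tau_j^2\log(1/\tau_j).
\]

\begin{lemma}\label{lem:sum}
  Let $x>0$ and $y\ge2$.  Then
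  \begin{enumerate}
  \item $\sum_jP(|\Delta_j|>y)\le CV/y^2$ and
    $\sum_jE\big[|\Delta_j|;\,|\Delta_j|>y\big]\le CV/y$;
  \item $\sum_jE\big[|\Delta_j|^2;\,n_j\ge3\text{ or }|\Delta_j|\le y\big]
    \le CW\log y$;
  \item $P(|G_\cJ-\nu_\cJ|>y)\le CW_\cJ\,y^{-2}\log y$ for every $\cJ$;
  \item $W(x)+\int_0^xW(s)\,ds/s\le C(1+\Lambda)(1+\nu(x))$.
  \end{enumerate}
\end{lemma}
\begin{proof}
  Parts (i) and (ii) follow term by term from Lemma~\ref{lem:one}, so they
  also hold for sums over $\cJ$.  For (iii), truncate each $\Delta_j$ at
  modulus $y$.  This changes the sum with probability at most $CV_\cJ/y^2$
  and moves its mean by at most $CV_\cJ/y$.  If the latter bound exceeds
  $y/2$, then (iii) is trivial.  Otherwise it follows from (ii) and
  Chebyshev's inequality.

  In (iv), the term $V$ contributes at most $3N/2$.  The logarithmic term of
  a pair contributes at most $C\alpha_j$ if $\sigma_j\le x$, and at most
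  $C\alpha_j+Ct_j^2\log(1/t_j)$ if $\sigma_j>x$.  In the second case
  $t_j^2\log(1/t_j)\le C\int_x^{\sigma_j}(x/s)^2\,d\nu_j(s)$, because
  $d\nu_j(s)=4s\sigma_j^{-2}e^{-s^2/\sigma_j^2}ds$.  For $s\ge x$,
  Lemma~\ref{lem:mean} gives
  \[
  (x/s)^2\le\min\{1,\nu(x)/\nu(s)\}\le C(1+\nu(x))\arccot\nu(s).
  \]
  Summing over the pairs proves (iv).
\end{proof}

\section{Finite-sample bounds}

\subsection{Solutions away from the true mean}

For $0<L<n$ define $x_L>0$ by $\nu(x_L)=L$, and put $x_L=\infty$ for $L\ge
n$.  Let $B_L$ be the number of marked pairs with $|z_j|>x_L$.  Since
$d\nu_\cP\le d\nu$, we have for $L\ge1$ that
\begin{equation}\label{eq:BL}
E(B-B_L)\le\frac1\pi\int_0^L\arccot u\,du\le\frac12+\frac1\pi\log L .
\end{equation}

\begin{proposition}\label{prop:outer}
  There is an absolute constant $L_0$ such that, for every design and
  $L_0\le L<n$, the following holds with probability at least
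  $1-C(1+\Lambda)L^{-1/40}$.  We have $S(-x_L)<0<S(x_L)$, and $\ell$ has
  exactly $B_L$ local maxima outside $[-x_L,x_L]$.  Each pair $j$ counted by
  $B_L$ contributes one of them, at a point $\bar X_j(1+O(L^{-1/2}))$.
\end{proposition}
\begin{proof}
  By symmetry and a union bound over $L,2L,4L,\dots$, it suffices to treat
  the interval $I=\{x>0:L\le\nu(x)\le2L\}$.  We show that, with the stated
  probability, $G$ is positive at the finite endpoints of $I$, and its zeros
  in $I$ consist of two simple zeros near each marked pair with $\bar X_j>0$
  and $|z_j|\in I$.  Put
  \[
  \eta=L^{-4/5},\qquad d=L^{-1/2},\qquad\varepsilon=L^{-1/20}.
  \]
  Call sample $j$ \emph{flat} if $\arg z_j<\eta$ and
  $x_L/2\le|z_j|\le2x_{2L}$.  On this range of moduli $\nu\le8L$.  By
  (\ref{eq:small}), the expected number of flat samples is at most $8L\eta$.

  \emph{Step 1: Samples that are not flat.}  For these, $|g_j|\le2/\eta$ on
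  $I$, so $|\D\Delta_j|\le C|\Delta_j|/\eta$ by (\ref{eq:Delta}).  Let
  \[
  F=N+\sum_{j\text{ not flat}}\re\Delta_j,\qquad
  R=\sum_{j\text{ not flat}}|\Delta_j|^2 .
  \]
  On $I$ we have $\var F\le ER$, $\var(\D F)\le C\eta^{-2}ER$ and $|\D R|\le
  CR/\eta$.  Lemma~\ref{lem:sum}(ii) with $y=6/\eta$ gives $ER\le CW\log L$.
  Since $x_{2L}\ge\sqrt2\,x_L$, every smooth $f$ satisfies $\sup_I|f|\le
  C\int_I(|f|+|\D f|)\,dx/x$.  We apply this to $(F-EF)^2$ and to $R$.  The
  Cauchy-Schwarz inequality and Lemma~\ref{lem:sum}(iv) yield
  \[
  E\sup_I\big\{(F-EF)^2+R\big\}\le\frac{C\log L}{\eta}\int_IW\,\frac{dx}{x}
  \le C(1+\Lambda)L^{9/5}\log L .
  \]
  Moreover, Lemma~\ref{lem:sum}(i) with $y=\eta^{-1/2}$ shows that on $I$,
  \[
  |EF-\nu|\le\sum_jE\big[|\Delta_j|;\,j\text{ flat}\big]
  \le8L\eta y+CL/y\le CL^{3/5}.
  \]
  Note also that $n_j|g_j|^2\le2n_j\alpha_j+|\Delta_j|^2$.  By Markov's
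  inequality, outside an event of probability $C(1+\Lambda)L^{-1/10}\log L$,
  \begin{equation}\label{eq:regular}
    |F-\nu|\le C\varepsilon L\quad\text{and}\quad
    \sum_{j\text{ not flat}}n_j|g_j|^2\le C\varepsilon^2L^2
    \qquad\text{on }I.
  \end{equation}

  \emph{Step 2: Flat samples.}  We may assume that
  \begin{itemize}
  \item[(a)] all flat samples are pairs, and there are at most $L^{1/4}$ of
    them;
  \item[(b)] their values $\log|z_j|$ are at distance more than $d$ from each
    other and from $\log x_L$ and $\log x_{2L}$;
  \item[(c)] no pair with $|z_j|\in I$ has
    $|\nu(|z_j|)/T_j-1|\le\sqrt\varepsilon$.
  \end{itemize}
  Indeed, (a) fails with probability at most $8L\eta^2+8L^{3/4}\eta$ by
  (\ref{eq:small}).  The densities of $\log|z_j|$, $j\in\cP$, add up to
  $\D\nu_\cP/2\le8L$ on the relevant range, so the flat pairs violate (b)
  with probability at most $C(L\eta)^2d$.  As $1/T_j$ has a bounded density
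  and is independent of $|z_j|$, (c) fails with probability at most
  $C\sqrt\varepsilon$.  All three bounds are $O(L^{-1/40})$.

  \emph{Step 3: Counting zeros.}  Attach to each flat pair the window
  $\{x:|\log(x/|z_j|)|<d/2\}$.  By (b), the windows have disjoint closures,
  and each lies inside or outside $I$.  Off its window a flat pair has
  $|g_j|\le4/d$.  By (a), at any $x$ the flat pairs whose windows do not
  contain $x$ contribute $O(L^{3/4})$ to $G-F$ and $O(L^{5/4})$ to
  $\sum n_j|g_j|^2$.  Thus (\ref{eq:regular}) gives
  $G=\nu+O(\varepsilon L)>0$ at all points of $I$ outside the windows.

  Consider a window in $I$, belonging to pair $j$.  In the variable
  $y=(x-\bar X_j)/\hat\sigma_j$,
  \[
  \hat\sigma_jS(x)=\kappa(y)+\frac{2y}{1+y^2},
  \]
  where $\kappa$ collects the other samples.  On the window both $x/\bar X_j$
  and $\nu(x)/\nu(|z_j|)$ are $1+O(d)$.  Hence (\ref{eq:GQ}) and
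  (\ref{eq:regular}) give
  \[
  \kappa=\frac{\nu(|z_j|)}{T_j}\,(1+O(\varepsilon)),\qquad
  |\kappa'|\le C\varepsilon^2L^2\hat\sigma_j^2/x^2\le C\varepsilon^2\kappa^2 .
  \]
  If $j$ is not marked, then $\kappa>1$ by (c), and $S$ has no zero in the
  window.  If $j$ is marked, then $0<\kappa\le1-\varepsilon$.  In this case
  $S$ is positive at the ends of the window and negative at $y=-1$, which
  lies in the window because $\eta=o(d)$.  The zeros of $S$ are those of
  \[
  \Phi(y)=-\tfrac12(y+1/y)-1/\kappa(y),\qquad y<0,
  \]
  and $\Phi'=(y^{-2}-1)/2+O(\varepsilon^2)$.  At a zero,
  $(|y|+1/|y|)/2\ge1+\varepsilon$, which forces $|y^{-2}-1|\ge
  c\sqrt\varepsilon$.  So $\Phi'<0$ at all zeros to the left of $-1$, and
  $\Phi'>0$ at all zeros to the right.  There is therefore exactly one zero
  on each side, and the one on the right is a local maximum of $\ell$.
  Finally, every marked pair with $\bar X_j>0$ and $|z_j|\in I$ is flat,
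  since $\arg z_j<1/L$.
\end{proof}

\subsection{The expected number of maxima for pairs}

Proposition~\ref{prop:outer} says nothing about a central interval, in which
the fluctuations of $G$ can exceed its mean.  When all samples are pairs, we
control this interval by a bound on $E(M)$ with the exact leading constant.
It requires estimates for the density of $G$.  Put
$\beta=\min\{1,\nu^{-1/4}\log k\}$.

\begin{lemma}\label{lem:density}
  Suppose all samples are pairs.  Let $\cJ$ be nonempty, and let $p$ be the
  density of $G_\cJ(x)-\nu_\cJ(x)$.  Then $p\le CV_\cJ^{-1/2}$.  If
  $\nu=\nu(x)\ge100$ and $|y|\ge\nu/4$, then $p(y)\le C\beta/\nu$.
\end{lemma}
\begin{proof}
  The variable in question is $\sum_{j\in\cJ}2\tau_jY_j$, where
  $Y_j=\re\omega_j-E\re\omega_j$.  Let $\phi$ be the characteristic function
  of one such variable $Y$.  Lemma~\ref{lem:one}(i) gives
  $|\phi(\xi)|+|\phi'(\xi)|\le C\min(1,\xi^{-2})$.  Let $0<\xi\le\xi_0$, with
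  $\xi_0$ a small absolute constant, and put $A=E[Y^2;|Y|\le1/\xi]$.  The
  bound on the density of $Y$ gives $A\ge c$ and $E[|Y|;|Y|>1/\xi]\le C\xi$.
  For $0\le s\le\xi$ and an independent copy $Y'$ of $Y$, it follows that
  \begin{align*}
  |\phi'(s)|&=|E\,Y(e^{isY}-1)|\le C\xi A,\\
  1-|\phi(\xi)|^2&\ge c\,\xi^2E\big[(Y-Y')^2;\,|Y|,|Y'|\le1/\xi\big]
  \ge c\,\xi^2A .
  \end{align*}
  For $\xi\ge\xi_0$ we have $|\phi(\xi)|\le1-c$, since the laws of $Y$ are
  tight and have uniformly bounded densities.  Together these facts show
  that, for a small enough $c$ and all $\xi\ge0$,
  \[
  |\phi(\xi)|\le\frac{1}{1+c\xi^2}\qquad\text{and}\qquad
  |\phi(\xi)|\le m(\xi):=1-c\int_0^\xi|\phi'(s)|\,ds .
  \]
  Let $\hat p(\xi)=\prod_{j\in\cJ}\phi_j(2\tau_j\xi)$.  The first inequality
  gives $|\hat p(\xi)|\le(1+cV_\cJ\xi^2)^{-1}$, and so $p\le CV_\cJ^{-1/2}$.
  The second one and the product rule give $c\,|\hat
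  p'(\xi)|\le-\frac{d}{d\xi}\prod_{j\in\cJ}m_j(2\tau_j\xi)$.  Thus
  $\int_0^\infty|\hat p'|\le1/c$, and Fourier inversion yields
  \begin{equation}\label{eq:yp}
    |y|\,p(y)\le C .
  \end{equation}

  Next let $|y|\ge4$.  If $2\tau_j^2\le V_\cJ/2$ for all $j\in\cJ$, split
  $\cJ$ into two parts that each carry at least a quarter of $V_\cJ$.  Both
  partial sums have densities at most $CV_\cJ^{-1/2}$, and if they add up to
  $y$, then one has modulus at least $|y|/2$.  Lemma~\ref{lem:sum}(iii) gives
  \begin{equation}\label{eq:ptail}
    p(y)\le CV_\cJ^{-1/2}W_\cJ\,y^{-2}\log|y| .
  \end{equation}
  Otherwise split off the term with $2\tau_j^2>V_\cJ/2$.  Its density is at
  most $CV_\cJ^{-1/2}$ everywhere, and at most $C\tau_j^2|y|^{-3}\le
  CV_\cJ^{1/2}y^{-2}$ at points of modulus at least $|y|/2$.  So
  (\ref{eq:ptail}) holds again.  Concavity of $s\log(1/s)$ gives $W_\cJ\le
  V_\cJ\{1+\log(2k/V_\cJ)\}$, and hence $V_\cJ^{-1/2}W_\cJ\le C\sqrt\nu\log
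  k$ when $\nu\ge1$.  The second claim now follows from (\ref{eq:yp}) and
  (\ref{eq:ptail}).
\end{proof}

\begin{proposition}\label{prop:mean}
  If all samples are pairs and $k\ge3$, then
  \[
  E(M)\le\frac1\pi\log k+C(\log\log k)^2 .
  \]
\end{proposition}
\begin{proof}
  We use the counting method of \citet{kac}.  The number of local maxima in
  the interior of a compact interval is at most the lower limit, as
  $\delta\to0$, of the integral of $(2\delta)^{-1}(S')^+1\{|S|<\delta\}$ over
  that interval.  By Fatou's lemma, (\ref{eq:GQ}) and symmetry,
  \begin{equation}\label{eq:kac}
    E(M)\le2\int_0^\infty\iota(x)\frac{dx}{x},\qquad
    \iota(x)=\sup_{0<\delta\le1}\frac{1}{2\delta}E\big[Q^+;|G|<\delta\big].
  \end{equation}

  \emph{Step 1: Separating the samples.}  Fix $x$ and $\delta$, and put
  $Q_j=-2\re(g_j^2)$.  Let $U$ and $U'$ be uniform on $(0,1)$ and $(-1,1)$,
  independent of each other and of the data.  Then
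  \[
  Q^+\le(Q+VU)^+\le V+\sum_jQ_j1\{Q+VU>0\}.
  \]
  Keeping the signs of the $Q_j$ preserves a cancellation that is needed in
  (\ref{eq:K3}) below.  Write $t=t_j$.  The density of $g_j$ at $g=u+iv$,
  $v>0$, is $(2t^2/\pi)|g|^{-4}\exp(-t^2|1-1/g|^2)$, and $Q_j=2(v^2-u^2)$.
  Integrating over $g_j$ first, we obtain
  \begin{equation}\label{eq:split}
    \frac{1}{2\delta}E\big[Q^+;|G|<\delta\big]\le
    \frac{V}{2\delta}P(|G|<\delta)+\sum_jE\,K_j(-\Gamma_j/2,w_j).
  \end{equation}
  Here $\Gamma_j=G-G_j+\delta U'$, $w_j=(Q-Q_j+VU)/2$, and
  \[
  K_j(u,w)=\frac{2t^2}{\pi}\int_{v_0}^\infty
  \frac{v^2-u^2}{(u^2+v^2)^2}\,e^{-t^2|1-1/g|^2}\,dv,\qquad
  v_0=\sqrt{(u^2-w)^+}.
  \]

  \emph{Step 2: Bounds on $K_j$.}  The fraction in the integrand is the
  derivative of $-v/(u^2+v^2)$.  It is positive only for $v>|u|$, where its
  integral is $1/(2|u|)$.  Also $|1-1/g|^2=1+(1-2u)/|g|^2$.  This is at least
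  $1$ if $u<0$, and at least $(1+|g|^{-2})/4$ if $v>|u|$.  Using
  $|g|^{-2}e^{-t^2/(4|g|^2)}\le(v^2+t^2/4)^{-1}$, we find that
  \begin{align}
    K_j(u,w)&\le\frac{t^2e^{-t^2}}{\pi|u|}&&\text{for }u<0,\label{eq:K1}\\
    K_j(u,w)&\le C\min\{\tau_j,\tau_j^2/|u|\}&&\text{for all }u.
    \label{eq:K2}
  \end{align}
  For $0<|u|\le1/4$, integration by parts gives
  \[
  K_j(u,w)\le C\tau_j^2\Big\{\frac{v_0}{u^2+v_0^2}+\psi(u)\Big\},\qquad
  \psi(u)=\int_0^\infty\frac{t^2}{|g|^4}\,e^{-t^2/(2|g|^2)}\,dv .
  \]
  Polar coordinates show that $\int_{\mathbb R}\psi=\pi$.  The first term in
  braces vanishes for $w\ge u^2$ and is always at most
  $\sqrt2\,(u^2+|w|)^{-1/2}$.  Given the data and $U'$, the variable $w_j$ is
  uniform on an interval of length $V/2$.  So the conditional mean of this
  term is at most $C\min\{|u|^{-1},V^{-1/2}\}$.  Consequently, if $\Gamma_j$
  has density at most $\bar p$ on $[-\frac12,\frac12]$, then
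  \begin{equation}\label{eq:K3}
    E\big[K_j(-\Gamma_j/2,w_j);\,|\Gamma_j|\le\tfrac12\big]
    \le C\tau_j^2\,\bar p\,\log(2+1/V).
  \end{equation}

  \emph{Step 3: The case $\nu\le100$.}  By Lemma~\ref{lem:density}, the first
  term in (\ref{eq:split}) is at most $C\sqrt V$.  At most one $j$ has
  $2\tau_j^2>V/2$, and it contributes at most $C\sqrt V$ by (\ref{eq:K2}).
  For the other $j$ we use (\ref{eq:K3}) with $\bar p=CV^{-1/2}$, and
  (\ref{eq:K2}) when $|\Gamma_j|>1/2$.  Since $V\le100$, the result is
  \[
  \iota\le CV+C\sqrt V\log(2+1/V)\le CV^{1/4}.
  \]

  \emph{Step 4: The case $\nu>100$.}  By Lemma~\ref{lem:density}, $G$ and all
  $\Gamma_j$ have densities at most $C\beta/\nu$ on $[-\nu/2,\nu/2]$.  By
  Lemma~\ref{lem:sum}(iii),(iv) and (\ref{eq:Lambda-pairs}),
  $P(\Gamma_j<\nu-\nu^{3/4})\le C\beta$.  We use (\ref{eq:K1}) if
  $\Gamma_j\ge\nu-\nu^{3/4}$, (\ref{eq:K3}) if $|\Gamma_j|\le1/2$, and
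  (\ref{eq:K2}) otherwise.  This gives
  \[
  E\,K_j(-\Gamma_j/2,w_j)\le\frac{2t_j^2e^{-t_j^2}}{\pi\nu}
  +C\tau_j^2\,\frac\beta\nu\,\big\{\log\nu+\log(2+1/V)\big\}.
  \]
  As $\D\nu=4\sum_jt_j^2e^{-t_j^2}$, we conclude that
  \begin{equation}\label{eq:iota}
    \iota\le\frac{\D\nu}{2\pi\nu}+C\,(V+V^{1/4})\,\frac{\beta\log\nu}{\nu}.
  \end{equation}

  \emph{Step 5: Integration.}  For $s\le x$ we have
  \[
  V(s)^{1/4}\le\sum_{\sigma_j\le x}\{2\tau_j(s)^2\}^{1/4}
  +\{2N(x)\}^{1/4}(s/x)^{1/2},
  \]
  and the sum has at most $N(x)$ terms.  Hence
  $\int_0^x(V+V^{1/4})\,ds/s\le C(1+\nu(x))$.  The region $\nu\le100$
  therefore contributes at most $C$ to (\ref{eq:kac}).  The first term in
  (\ref{eq:iota}) contributes at most $\pi^{-1}\log k$.  On the region
  $2^m\le\nu<2^{m+1}$, the second term contributes at most
  $Cm\min\{1,2^{-m/4}\log k\}$.  The sum over $m$ is $O((\log\log k)^2)$.
\end{proof}

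\subsection{A lower bound on the probability of multimodality}

\begin{proposition}\label{prop:lower}
  For all $h_0>0$ and $\lambda_0<\infty$ there is a $c_0>0$ such that
  $P(M\ge2)\ge c_0$ for every design with $h\ge h_0$ and
  $\Lambda\le\lambda_0$.
\end{proposition}
\begin{proof}
  In this proof constants may depend on $h_0$ and $\lambda_0$.  Rescale and
  relabel so that $1=\sigma_1\le\sigma_2\le\cdots$.  Then $n_1\le1/h_0$ and
  $\nu(x)\le x^2/h_0$.  Let $\cJ=\{2,\dots,k\}$ and
  $s^{-2}=\sum_{j\in\cJ}n_j\sigma_j^{-2}$.  We first find a point $x_*>0$
  and a constant $c_1>0$ with
  \begin{equation}\label{eq:pull}
    P\big(G_\cJ(x_*)<-n_1\big)\ge c_1 .
  \end{equation}
  Since $\nu\le\nu_\cJ+n_1$, Lemma~\ref{lem:sum}(iii),(iv) provides a
  constant $A$ such that $P(G_\cJ(x)>n_1)\ge1/2$ whenever $\nu_\cJ(x)\ge
  A^2/2$.

  If $\sigma_2\ge As$, take $x_*=As$, so that $\nu_\cJ(x_*)\ge N_\cJ(x_*)\ge
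  A^2/2$.  Reflecting the samples in $\cJ$ about $x_*$ reverses the sign of
  $G_\cJ(x_*)$.  The event in (\ref{eq:pull}) thus has probability at least
  $1/2$ when these samples have mean $2x_*$.  The likelihood ratio of this
  law to the true one has second moment $e^{4A^2}$, so the Cauchy-Schwarz
  inequality gives (\ref{eq:pull}).

  If $\sigma_2<As$, take $x_*=\sigma_2$.  Then $n_2\le A^2$ and
  $\nu_\cJ(x_*)\le A^2$.  By Lemma~\ref{lem:sum}(iii),(iv), the sum
  $\sum_{j\ge3}G_j(x_*)$ is below a constant with probability at least $1/2$.
  The independent term $G_2(x_*)=n_2\re\{1/(1-\zeta_2)\}$ has one of finitely
  many laws, each unbounded below.  Again (\ref{eq:pull}) follows.

  Now condition on a first sample with $-3\le\bar X_1\le-2$ and
  $\hat\sigma_1\le\delta\le1$.  At $x'=\bar X_1+\hat\sigma_1\in[-3,-1]$ it
  contributes $n_1/(2\hat\sigma_1)\ge1/\delta$ to $S$.  By
  Lemma~\ref{lem:sum}(iii),(iv) and symmetry, we can fix $\delta$ so small
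  that $S(x')>0$ with conditional probability at least $1-c_1/2$.  Moreover,
  $\bar X_1<0$ implies $G_1(x_*)<n_1$.  So with conditional probability at
  least $c_1/2$, the signs of $S$ near $-\infty$, at $x'$, at $x_*$ and near
  $+\infty$ are $-,+,-,+$, and then $M\ge2$.  Since $n_1$ is bounded, the
  probability of the conditioning event is bounded away from zero.
\end{proof}

\section{Large-sample results}

Limits in this section are taken along an arbitrary sequence of designs.  The
number of samples, their sizes and their variances may all change along the
sequence.

\begin{theorem}\label{thm:poisson}
  Suppose $H_0$ is true.
  \begin{enumerate}
  \item If $h\to0$ and $\Lambda\to\lambda\in[0,\infty)$, then
    $P(M=1+B)\to1$, and $M-1$ converges in distribution to the Poisson law
    with mean $\lambda$.
  \item If $\Lambda\to\infty$, then $M\to\infty$ in probability.
  \end{enumerate}
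\end{theorem}
\begin{proof}
  \emph{Case (i):} Rescale so that the weights $a_j=n_j/\sigma_j^2$ add up to
  one.  Then $\sigma_j^{-2}\le h$ and $x^2/(1+hx^2)\le\nu(x)\le x^2$.  Let
  $b=\sum_{j\in\cP}\sigma_j^{-2}$.  Lemma~\ref{lem:sum}(iv) at $x=1$ gives
  $b\log(1/h)\le C(1+\Lambda)$, so $b\to0$.  We claim that for each fixed
  $\rho>0$,
  \begin{equation}\label{eq:convex}
    \sup_{|x|\le\rho}|S'(x)-1|\to0\quad\text{in probability}.
  \end{equation}
  Recall that $S'(x)=-\sum_jn_j\re\{(x-z_j)^{-2}\}$.  By
  Lemma~\ref{lem:one}(ii),
  \begin{equation}\label{eq:fivehalves}
    \sum_{j\notin\cP}n_jE|z_j|^{-5/2}\le Ch^{1/4}.
  \end{equation}
  Since also $\sum_{j\in\cP}P(|z_j|\le2\rho)\le4\rho^2b$, all $|z_j|$ exceed
  $2\rho$ with probability tending to one.

  For the pairs, we may replace each $z_j$ by its conjugate with probability
  $1/2$.  This leaves $\ell$ unchanged and makes the law of $z_j$ rotation
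  invariant.  Expand $(x-z_j)^{-2}=\sum_{m\ge0}(m+1)x^mz_j^{-m-2}$.  The sum
  $\sum_{j\in\cP}z_j^{-m-2}1\{|z_j|>2\rho\}$ has independent centered terms,
  and its second absolute moment is at most $b(2\rho)^{-2m-2}$.  So the pairs
  contribute $O_P(\sqrt b)$ to $S'$, uniformly on $|x|\le\rho$.

  For the other samples, $|(x-z_j)^{-2}-z_j^{-2}|\le
  C\rho^{1/2}|z_j|^{-5/2}$ when $|x|\le\rho$ and $|z_j|>2\rho$.  By
  (\ref{eq:fivehalves}) it suffices to consider $x=0$, where they contribute
  $-\sum_{j\notin\cP}a_j\re(\zeta_j^{-2})$.  Independence of modulus and
  argument gives
  \[
  -E\re(\zeta_j^{-2})=\frac{n_j}{n_j-2}\Big(1-\frac{2}{n_j}\Big)=1 .
  \]
  Independent centered variables satisfy $E|\sum Y_j|^{5/4}\le2\sum
  E|Y_j|^{5/4}$ \citep{vonbahr}.  With Lemma~\ref{lem:one}(ii) and $a_j\le
  n_jh$, this yields
  \[
  E\Big|\sum_{j\notin\cP}a_j\re(1+\zeta_j^{-2})\Big|^{5/4}
  \le C\sum_ja_j^{5/4}n_j^{-5/8}\le Ch^{1/4}.
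  \]
  As $\sum_{j\notin\cP}a_j=1-2b\to1$, we have proved (\ref{eq:convex}).

  Fix $L\ge L_0$.  Eventually $x_L\le2\sqrt L$, and then $P(B\ne
  B_L)\le4Lb\to0$.  By (\ref{eq:convex}), $S$ is strictly increasing on
  $[-x_L,x_L]$ with probability tending to one.
  Proposition~\ref{prop:outer} now gives
  \[
  \limsup P(M\ne1+B)\le C(1+\lambda)L^{-1/40},
  \]
  and $L$ is arbitrary.  The probability $p_j$ that pair $j$ is marked is
  eventually at most $4Lh+1/L$, so
  \begin{equation}\label{eq:maxp}
    \max_{j\in\cP}p_j\to0\quad\text{whenever }h\to0 .
  \end{equation}
  A sum of independent indicators with this property and with mean tending to
  $\lambda$ converges to the Poisson law with mean $\lambda$.

  \emph{Case (ii):} Take $L=(1+\Lambda)^{120}$.  By (\ref{eq:BL}),
  $E(B_L)\ge\Lambda-O(\log\Lambda)\to\infty$.  In particular $L<n$
  eventually.  Since $\var B_L\le E(B_L)$, we have $B_L\to\infty$ in
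  probability.  Proposition~\ref{prop:outer} gives
  \begin{equation}\label{eq:MgeB}
    P(M<B_L)\le C(1+\Lambda)^{-2},
  \end{equation}
  and the claim follows.
\end{proof}

\begin{corollary}\label{cor:iff}
  Suppose $H_0$ is true.  The likelihood equations have a unique real
  solution with probability tending to one if and only if $h\to0$ and
  $\Lambda\to0$.  If the number of pairs is bounded, and in particular if all
  $n_j\ge3$, then $h\to0$ alone is necessary and sufficient.
\end{corollary}
\begin{proof}
  Sufficiency is Theorem~\ref{thm:poisson}(i) with $\lambda=0$.  Conversely,
  let $P(M=1)\to1$ and argue along subsequences.
  Theorem~\ref{thm:poisson}(ii) shows that $\Lambda$ is bounded.  Then
  $h\to0$ by Proposition~\ref{prop:lower}, and $\Lambda\to0$ by
  Theorem~\ref{thm:poisson}(i).  The last statement follows from
  (\ref{eq:maxp}).
\end{proof}

For two samples the condition reads
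$\min(\sigma_1^2,\sigma_2^2)(n_1/\sigma_1^2+n_2/\sigma_2^2)\to\infty$.  This
contains the null result of \citet{drton}, and it shows that with fixed
variances only one of the samples needs to grow.  We now turn to the opposite
extreme.

\begin{theorem}\label{thm:pairs}
  Suppose $H_0$ is true and all $k\ge3$ samples have size two.  Then, for all
  $\sigma_1,\dots,\sigma_k>0$,
  \[
  E|M-B|\le C(\log\log k)^2\quad\text{and}\quad
  \Big|E(M)-\frac1\pi\log k\Big|\le C(\log\log k)^2 .
  \]
  As $k\to\infty$, uniformly in the variances,
  \[
  \frac{M-\pi^{-1}\log k}{\sqrt{\pi^{-1}\log k}}\longrightarrow N(0,1)
  \quad\text{in distribution}.
  \]
\end{theorem}
\begin{proof}
  Since $M,B\le k$, we may assume that $k$ is large.  Let
  $L=(1+\Lambda)^{120}$, so that $L_0\le L<2k$ by (\ref{eq:Lambda-pairs}).
  From (\ref{eq:BL}), (\ref{eq:MgeB}) and $E(B^2)\le(1+\Lambda)^2$ we get
  \[
  E(B-M)^+\le E(B-B_L)+\{E(B^2)\,P(M<B_L)\}^{1/2}\le C\log\log k .
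  \]
  Now $E|M-B|=E(M)-\Lambda+2E(B-M)^+$, so Proposition~\ref{prop:mean} and
  (\ref{eq:Lambda-pairs}) give both inequalities.  By Jensen's inequality,
  the marking probabilities satisfy
  \[
  \sum_jp_j^2\le\frac{2}{\pi^2}\int_0^\infty(\arccot u)^2\,du<\infty .
  \]
  Hence $B$ is a sum of independent indicators whose mean and variance are
  both $\pi^{-1}\log k+O(1)$.  It is therefore asymptotically normal along
  every sequence of designs.  The same holds for $M$, because
  $E|M-B|=o(\sqrt{\log k})$.
\end{proof}

We end with two illustrations in which all population variances equal one.
Suppose first that a fraction $f$ of the $n$ observations comes in pairs.
Then $h=1/n$ and $nx^2/(1+x^2)\le\nu(x)\le nx^2$, which gives
\[
\Lambda=\frac{fn}{\pi}\int_0^\infty e^{-s}\arccot\nu(\sqrt s)\,ds
=\frac f\pi\,\{\log n+O(1)\}.
\]
As $n\to\infty$, the likelihood is thus asymptotically unimodal exactly when
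$f=o(1/\log n)$.  If $f\log n\to\gamma<\infty$, then the number of additional
maxima is asymptotically Poisson with mean $\gamma/\pi$.

Suppose next that all samples are pairs, so that $\nu(x)=2k(1-e^{-x^2})$.
For $0<a<b<1/2$, the expected number of marked pairs with
$k^{-b}<|z_j|<k^{-a}$ is $(2/\pi)(b-a)\log k+o(1)$.  By
Proposition~\ref{prop:outer} and Theorem~\ref{thm:pairs}, the proportion of
local maxima whose distance from the true mean lies in this range converges
in probability to $2(b-a)$.  A local maximum chosen at random is therefore a
consistent estimator of the common mean.  Its absolute error is $k^{-U}$,
where $U$ is asymptotically uniform on $(0,1/2)$.

\end{document}
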